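# LIMIT SETS OF FINITE HORIZON SOLUTIONS IN STATIONARY LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider discounted infinite horizon linear programs with stationary data, bounded variables and complete recourse, and determine how their optimal first decisions can behave as the horizon grows. The sets of finite horizon optimal first decisions cluster at a non-empty closed family of compact convex subsets of the infinite horizon optimal set. We prove that there is no other restriction. In each dimension $n$, one program realizes every non-empty compact convex optimal set in $[0,1]^n$, together with every such family, as a single real number in its first right-hand side varies. It does so for all discount factors above a prescribed positive bound.

For rational data, we characterize the cases which occur and show that the existence of solution horizons for the first decision is $\Pi^0_3$-complete. No computable stopping rule can replace the usual uniqueness hypothesis by convergence. If the decision may be revised, the worst case number of revisions needed for accuracy $\delta$ is of order $n\log(1/\delta)$. Finally, for each discount factor, we give a program with real data for which no finite convex piecewise linear salvage function produces convergence.

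**KEY WORDS.** Infinite horizon optimization, linear programming, algorithmically optimal solution, solution horizon, stopping rule, end effects.

## CONTENTS

1. Introduction
2. Stationary Programs and Their Solution Sets
3. Algorithms and Their Limit Sets
4. A Universal Program
5. Existence of Prescribed Limit Sets
6. Solution Horizons and Their Length
7. Stopping and Revision
8. Application to End Effects

## 1. Introduction

Consider a planner who faces the same linear costs and constraints in every period of an unending future. The planner truncates the problem at a horizon $T$, solves the resulting linear program, and examines its first decision as $T$ increases. Every accumulation point of these decisions is optimal for the infinite horizon. The questions are which optimal decisions are reached in this way, whether the decisions converge, and when the planner may stop.

Bean and Smith [2] established horizon results for finite decision sets when the optimum is unique, and Bes and Sethi [3] gave a stopping criterion. Schochetman and Smith [16] extended the theory to compact metric decision spaces. Following Hopp, Bean and Smith [8], they singled out the *algorithmically optimal* solutions, which are the accumulation points of finite horizon optima. They proved that an algorithm has solution horizons exactly when its first decisions have a single accumulation point. Their stopping criterion, however, is shown to terminate only when the infinite horizon optimal first decision is unique. They also suggested that, for infinite programs, some optimal solutions may fail to be algorithmically optimal.

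Later work dealt with multiple optima by perturbation [13] or by tie-breaking [14,17]. For stationary programs, Grinold proved a horizon theorem under Leontief constraints [5] and studied corrections for end effects [6]. One might hope that linearity and stationarity alone impose some order on the finite horizon solutions, such as eventual periodicity, convexity of the limit set, or a rate of convergence.

Our main goal is to determine all the behavior that is possible. We make three assumptions:

A. Each period's decision lies in a fixed bounded box.

B. The first period is feasible, and every decision has a feasible successor.

C. Costs are discounted by a fixed factor $0<\alpha<1$.

Our results concern the first decision, that is, solution horizons of order one in the terminology of [16].

1. Up to repetition of terms, every sequence of non-empty rational polytopes in $[0,1]^n$ is eventually the sequence of finite horizon solution sets of one fixed program, for a suitable real entry in its first right-hand side (Theorem 5.1). This gives a complete description of the optimal set, the algorithmically optimal set, and the limits of convergent algorithms (Theorem 5.2 and Corollary 5.3).
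2. For rational data, the gap in [16] between existence and detection of solution horizons cannot be closed (Theorems 6.1, 6.2 and 7.2). A procedure which may revise its answer does succeed, and we find the optimal number of revisions up to a constant factor (Theorems 7.1 and 7.2).
3. For a suitable program with real data, no finite convex piecewise linear salvage function restores convergence (Theorem 8.1).

The closest results in spirit are those of Boldrin and Montrucchio [4], who realized arbitrary smooth maps as optimal policies of heavily discounted concave problems, and Nishimura and Yano [11], who found chaotic optimal paths in dynamic linear programs. These describe motion in time along an infinite horizon optimum. We prescribe instead how one decision depends on the horizon. Orlin [12] proved PSPACE-completeness for many periodic problems. The recent classification of linear constraint loops [20] concerns feasibility from an arbitrary initial state, whereas feasibility is automatic here.

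Several ingredients are borrowed. The simulation of stack machines by piecewise linear networks, with a real number as an infinite input, is due to Siegelmann and Sontag [18]. Enforcing a piecewise linear map by inequalities and costs is a familiar device, and Balaji et al. [1] used finite horizon dynamic programs to evaluate arithmetic circuits. The procedure of Section 7 is the center of gravity method [10].

In section 2, we define the programs. In section 3, we derive the restrictions that their solution sets must satisfy. We construct the universal program in section 4, and show in section 5 that those restrictions are the only ones. Sections 6 and 7 treat solution horizons and stopping, and section 8 treats salvage functions.

## 2. Stationary Programs and Their Solution Sets

A *program* is a problem of the form

$$\min\ C(x)=\sum_{j=1}^\infty \alpha^j\,c\cdot x_j$$

subject to

$$Bx_1\ge b_1,\qquad Bx_j+B'x_{j-1}\ge b\quad (j\ge2),\qquad x_j\in Y\quad(j\ge1).$$

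The vector $b_1$ accounts for initial resources. The program is *rational* if all its data, including $\alpha$, are rational.

**Assumption A.** $Y\subseteq\mathbb R^d$ is a compact box whose first $n$ coordinates range over $[0,1]$.

**Assumption B.** Some $x\in Y$ satisfies $Bx\ge b_1$. For each $x\in Y$, some $x'\in Y$ satisfies $Bx'+B'x\ge b$.

**Assumption C.** $0<\alpha<1$.

These programs belong to the class in [16, §8]. The feasible set $X$ is non-empty, convex and compact in the product topology, and $C$ is continuous on it.

Let $C(x,T)$ be the cost of the first $T$ periods, let $V(T)$ be its minimum over $X$, and let $V$ be the minimum of $C$. By Assumption B, $V(T)$ is the value of the ordinary linear program formed by the first $T$ periods.

Let $\pi(x)$ denote the first $n$ coordinates of $x_1$. After rescaling, one may take $n=d$, in which case $\pi(x)$ is the whole first decision. Define

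$$F=\{\pi(x):x\in X,\ C(x)=V\},\qquad F(T)=\{\pi(x):x\in X,\ C(x,T)=V(T)\}.$$

Then $F$ is compact and convex, and each $F(T)$ is a polytope. Distances in $\mathbb R^n$ are measured in the maximum norm.

**Lemma 2.1.** There are polytopes $K_1\supseteq K_2\supseteq\cdots$ with $F(T)\subseteq K_T$ and $\bigcap_TK_T=F$. For a rational program, $F(T)$ and $K_T$ are rational and can be computed from $T$ and the data.

**Proof.** Put $a(S)=\alpha^{S+1}(1-\alpha)^{-1}\max_{x\in Y}|c\cdot x|$. For $S\le T\le\infty$, we have $|C(x,T)-C(x,S)|\le a(S)$. Hence every solution of the $T$-horizon problem belongs to

$$N(S)=\{x\in X:C(x,S)\le V(S)+2a(S)\}.$$

By Assumption B, $\pi N(S)$ is a projection of a finite dimensional polytope. Let $K_T=\bigcap_{S\le T}\pi N(S)$. This set contains both $F(T)$ and $F$.

If $y$ lies in every $K_T$, choose $x^S\in N(S)$ with $\pi(x^S)=y$. Then $C(x^S)\le V+4a(S)$, so any accumulation point of the $x^S$ is optimal. Thus $y\in F$. The last assertion follows by linear programming and elimination of variables. ∎

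## 3. Algorithms and Their Limit Sets

Following [16], an *algorithm* $A$ selects a non-empty closed set $A(T)\subseteq F(T)$ for each $T$. Let $F_A$ be the set of all limits of sequences $y_i\in A(T_i)$ with $T_i\to\infty$. For the maximal algorithm $A(T)=F(T)$, we write $F(\infty)$. This is the set of *algorithmically optimal* first decisions.

An integer $T_\delta$ is a *$\delta$-solution horizon* for $A$ if there is one point of $F$ at distance less than $\delta$ from every point of $A(T)$, for all $T\ge T_\delta$. By compactness, such horizons exist for all $\delta>0$ if and only if $F_A$ is a singleton (compare [16, Theorem 6.4]). In this case we say that $A$ *converges*.

Let $\mathcal K$ be the space of non-empty compact convex subsets of $[0,1]^n$, with the Hausdorff metric. It is compact by Blaschke's selection theorem. The *limit family* $\mathcal L$ of a program is the set of accumulation points of the sequence $F(T)$ in $\mathcal K$. The next result shows that $\mathcal L$ determines what every algorithm can do. (For the general relation between set limits and selections, see [17].)

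**Proposition 3.1.** We have $F(\infty)=\bigcup\mathcal L$. A closed set $S$ equals $F_A$ for some algorithm $A$ if and only if $S\subseteq\bigcup\mathcal L$ and $S$ meets every member of $\mathcal L$. In particular, the limits of convergent algorithms form the set $\bigcap\mathcal L$.

**Proof.** The first assertion follows from compactness of $\mathcal K$. If $F(T_i)$ converges to $E\in\mathcal L$, then any points $y_i\in A(T_i)$ accumulate in $E\cap F_A$. This proves necessity.

Conversely, let $S$ satisfy the conditions. The least distance between $F(T)$ and $S$ tends to zero, since otherwise some member of $\mathcal L$ would miss $S$. Put in $A(T)$ a point of $F(T)$ nearest to $S$.

Next take a sequence $y_i$ in $S$ which accumulates at every point of $S$. Since $S\subseteq F(\infty)$, there are $T_1<T_2<\cdots$ and points of $F(T_i)$ within $1/i$ of $y_i$. Add these points to the sets $A(T_i)$. Then $F_A=S$. ∎

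Call a pair $(K,\mathcal C)$ *admissible* if $K\in\mathcal K$ and $\mathcal C$ is a non-empty closed subset of $\mathcal K$ whose members are contained in $K$.

A *schedule* is a sequence of pairs $(K_k,Q_k)$ of non-empty rational polytopes in $[0,1]^n$ with

$$Q_k\subseteq K_k,\qquad K_{k+1}\subseteq K_k .$$

It *generates* the pair consisting of $\bigcap_kK_k$ and the set of accumulation points of $(Q_k)$ in $\mathcal K$. A pair is *effective* if a computable schedule generates it.

**Proposition 3.2.** For every program, $(F,\mathcal L)$ is admissible. For a rational program, it is effective.

**Proof.** Apply Lemma 2.1 and the compactness of $\mathcal K$. ∎

**Lemma 3.3.** Every admissible pair $(K,\mathcal C)$ is generated by a schedule.

**Proof.** A compact convex set is the intersection of the rational half-spaces containing it. Hence there are rational polytopes $K_k\subseteq[0,1]^n$ decreasing to $K$.

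Let $E_k$ list a countable dense subset of $\mathcal C$, with each member repeated infinitely often. Choose a rational polytope $P_k\supseteq E_k$ within $1/k$ of $E_k$, and set $Q_k=P_k\cap K_k$. Then $E_k\subseteq Q_k\subseteq P_k$, so the accumulation points of $(Q_k)$ are exactly the members of $\mathcal C$. ∎

## 4. A Universal Program

Fix $n$ and a rational number $\alpha_0\in(0,1)$. The program has three parts:

- Four registers test the first decision $y\in[0,1]^n$ against linear inequalities.
- A network tells the registers which tests to make.
- An investment is profitable in every period but the last. A required minimum investment therefore affects the cost only at the horizon.

The registers are $s=(r,u,w,v)$. They obey the following finite set of *commands*, in which $h=1$ for the present.

| Command | Effect |
|---|---|
| ADD$(\sigma)$, for $\sigma\in\{-1,0,1\}^{n+1}$ | $r\leftarrow \frac r2+\frac{1}{2n+2}\big(\sigma_0h+\sum_{i=1}^n\sigma_iy^i\big)$ |
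| CUT | $u\leftarrow\max(u,r)$, $\ r\leftarrow0$ |
| SWITCH | $w\leftarrow u$, $\ u\leftarrow0$ |
| FINE | $v\leftarrow\max(0,r)$, $\ r\leftarrow0$ |
| IDLE | no effect on $r,u,w$ |

Every command other than FINE sets $v\leftarrow0$. Assignments are simultaneous, and the remaining registers are unchanged.

Write $\Gamma_\kappa(s,y,h)$ for the result of command $\kappa$. Each component of $\Gamma_\kappa$ is a maximum of linear forms and is non-decreasing in $s$. For $h=1$, every command preserves the conditions

$$|r|\le1,\qquad 0\le u,w,v\le1. \tag{1}$$

Let $\ell(y)=\ell_0+\sum_i\ell_iy^i$ have integer coefficients with at most $p$ binary digits. To *load* $\ell$, start with $r=0$ and issue $p$ ADD commands whose vectors $\sigma$ are the signed digits of the coefficients, least significant first. This leaves $r=2^{-p}\ell(y)/(n+1)$.

Describe the polytopes of a schedule by finitely many such inequalities $\ell(y)\le0$. The *command stream* of the schedule does the following for $k=1,2,\ldots$:

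1. For each inequality of $Q_k$, load it and issue CUT.
2. Issue SWITCH.
3. For each inequality of $K_k$, load it and issue FINE.

We allow finitely many IDLE commands before each command.

**Lemma 4.1.** Let $\kappa_1,\kappa_2,\ldots$ be the command stream of a schedule. Put $s_1^\circ=0$ and $s^\circ_{j+1}=\Gamma_{\kappa_j}(s^\circ_j,y,1)$. Let $T_k$ be the period following the $k$th SWITCH.

(i) If $T_k\le T<T_{k+1}$, then $v^\circ_1=\cdots=v^\circ_T=w^\circ_T=0$ if and only if $y\in Q_k$.

(ii) All the $v^\circ_j$ vanish if and only if $y\in\bigcap_kK_k$.

**Proof.** In case (i), $w_T^\circ$ is the maximum of zero and positive multiples of the functions $\ell(y)$ describing $Q_k$. It therefore vanishes exactly on $Q_k$.

Each $v_j^\circ$ is either zero or a positive multiple of $\ell(y)^+$ for an inequality of some $K_i$. For $j\le T$, only indices $i\le k$ occur, and these $K_i$ contain $Q_k$. This proves (i). Every inequality of every $K_i$ is eventually used, which proves (ii). ∎

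We next produce the commands. The construction adapts that of [18]. Positive parts of vectors are taken componentwise.

**Lemma 4.2.** There exist a rational $m\times m$ matrix $W$, distinguished coordinates $g^\kappa$ of $\mathbb R^m$ for $\kappa\ne$ IDLE, and a vector $z(\theta)$ having one coordinate $\theta$ and all others $0$ or $1$, with the following property. For each schedule there is $\theta\in[0,1]$ such that the sequence

$$z_1^\circ=z(\theta),\qquad z^\circ_{j+1}=(Wz^\circ_j)^+$$

displays its command stream. That is, $g^\kappa$ equals $1$ in period $j$ if $\kappa_j=\kappa$, and equals $0$ otherwise. For a computable schedule, a rational $\theta$ can be computed from a Turing program for the schedule.

**Proof.** Consider machines with finitely many control states and three stacks, each holding an infinite binary sequence. In one step, such a machine reads its state and the three top bits. It then changes state, prints a command, and pops, pushes or leaves each stack.

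Two stacks can serve as a Turing tape [9]. Hence one such machine does the following. Given $1^\nu0\,\omega$ on its first stack and zeros on the others, it simulates the $\nu$th Turing program with input sequence $\omega$. It prints the commands which that program prints, and IDLE at all other steps.

For an arbitrary schedule, let $\omega$ encode the command stream and let program $\nu$ decode it. For a computable schedule, let program $\nu$ generate the stream and take $\omega=00\cdots$.

Represent a stack $\omega$ by the point $\langle\omega\rangle=\sum_i2\omega_i3^{-i}$ of the Cantor set. The top bit of a stack with value $t$ is

$$\tau(t)=(3t-1)^+-(3t-2)^+ .$$

Popping a bit $\epsilon$ replaces $t$ by $3t-2\epsilon$, and pushing it replaces $t$ by $(t+2\epsilon)/3$.

Divide the coordinates of $\mathbb R^m$ into four blocks. Block 0 holds the constant $1$, indicators $z_q$ of the control state, the stack values $t_1,t_2,t_3$, and the command indicators $g^\kappa$. Each block is computed from the preceding one as follows.

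- Block 1 holds the numbers $(3t_i-1)^+$ and $(3t_i-2)^+$.
- For each state $q$ and each $\epsilon\in\{0,1\}^3$, block 2 holds
$$\chi_{q,\epsilon}=\Big(z_q+\sum_{i=1}^3\big[\epsilon_i\tau(t_i)+(1-\epsilon_i)(1-\tau(t_i))\big]-3\Big)^+ .$$
This equals $1$ for the current state and top bits, and $0$ otherwise.
- Let $\phi_{q,\epsilon,i}$ be the affine operation applied to stack $i$ in situation $(q,\epsilon)$. Block 3 holds the numbers
$$\big(\phi_{q,\epsilon,i}(t_i)-3(1-\chi_{q,\epsilon})\big)^+ .$$
Since $\phi_{q,\epsilon,i}\le3$ on $[0,1]$, this is the new stack value if $\chi_{q,\epsilon}=1$, and is $0$ otherwise.
- The entries of the next block 0 are sums of these numbers and of the $\chi_{q,\epsilon}$.

Each block also copies the constant and any other entries needed later. All entries are non-negative, so every entry is the positive part of a rational linear form in the preceding block. These forms define $W$.

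If only block 0 is non-zero at the start, then only one block is non-zero in each period, and every four periods simulate one step. Let $z(\theta)$ be the starting configuration with first stack $\theta=\langle1^\nu0\,\omega\rangle$. In the computable case, $\theta=1-3^{-\nu}$. ∎

We now define the program. A decision is

$$x=(y,h,z,s,I,R)\in Y=[0,1]^n\times[0,1]\times[0,1]^m\times[-1,1]^4\times[0,1]^2 .$$

Here $I$ is the investment, and $R$ is the investment of the preceding period. Put $g^{\rm IDLE}=h-\sum_{\kappa\neq{\rm IDLE}}g^\kappa$, and define

$$\Phi(x)=\max_\kappa\big[\Gamma_\kappa(s,y,h)-2(h-g^\kappa)\mathbf 1\big],\qquad \Psi(x)=\big((Wz)^+,\Phi(x)\big).$$

The maximum is componentwise. Each component of $\Psi$ is a maximum of rational linear forms and is non-decreasing in $s$.

Suppose that $h=1$, that (1) holds, and that $z$ displays the command $\kappa$. Then $\Phi(x)=\Gamma_\kappa(s,y,1)$, because the terms belonging to other commands are at most $-1$.

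Choose a rational $\Lambda\ge1$ which is a Lipschitz constant for $\Psi$ in the $\ell_1$ norm and bounds its components on $Y$. Let $\eta=1/(4\Lambda)$. For $j\ge2$, the constraints are

$$(y_j,h_j)=\eta\,(y_{j-1},h_{j-1}),\qquad (z_j,s_j)\ge\eta\Psi(x_{j-1}),\qquad s_j\le\mathbf 1,$$

$$I_j\ge w_j,\qquad R_j=I_{j-1}.$$

They form a finite system of linear inequalities once each equation is written as two inequalities. In period 1, we drop the terms in $x_{j-1}$ and choose the right-hand sides so that the same rows say

$$0\le y_1\le\mathbf 1,\qquad h_1=1,\qquad z_1\ge z(\theta),\qquad s_1=0,\qquad I_1\ge w_1,\qquad R_1=0 .$$

Thus $\theta$ occurs in one entry of $b_1$. The cost per period is

$$c\cdot x=\mathbf 1\cdot z+v+I-R/\alpha_0 .$$

Call this program $U(\theta)$. Assumption B holds, since we may always take $z_j=\mathbf 1$, $s_j=\mathbf 1$ and $I_j=1$ for $j\ge2$.

Let $\theta$ correspond to a schedule as in Lemma 4.2. For $y\in[0,1]^n$, the *intended path* is

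$$(\hat y_j,\hat h_j,\hat z_j,\hat s_j)=\eta^{j-1}(y,1,z^\circ_j,s^\circ_j).$$

Since $\Psi$ is positively homogeneous, $(\hat z_j,\hat s_j)=\eta\Psi(\hat x_{j-1})$ for $j\geq2$. By the choice of $\eta$, the path stays within the bounds of $Y$. Define

$$f_T(y)=\sum_{j=1}^T\alpha^j\hat v_j+\alpha^T\hat w_T,\qquad f_\infty(y)=\sum_{j=1}^\infty\alpha^j\hat v_j .$$

The next lemma is the key step. It shows that no departure from the intended path lowers the cost, even near the horizon.

**Lemma 4.3.** Let $\alpha_0<\alpha<1$ and $T\ge2$. Then $F(T)$ is the set of minimizers of $f_T$, and $F$ is the set of minimizers of $f_\infty$. In each of these problems, every optimal solution has first decision of the form $(y,1,z(\theta),0,1,0)$.

**Proof.** Let $x$ be feasible, with $y_1=y$. Its $y$ and $h$ coordinates agree with those of the intended path. Define the deficit and surplus

$$D_j=\|(\hat z_j-z_j)^+\|_1+\|(\hat s_j-s_j)^+\|_1,\qquad S_j=\|(z_j-\hat z_j)^+\|_1 .$$

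Then $D_1=0$.

Since $\Psi$ is non-decreasing in $s$, replacing $\hat s_{j-1}$ by $\max(\hat s_{j-1},s_{j-1})$ can only increase $\Psi(\hat x_{j-1})$. The constraints and the Lipschitz bound therefore give

$$D_j\le\eta\Lambda\big(\|\hat z_{j-1}-z_{j-1}\|_1+\|(\hat s_{j-1}-s_{j-1})^+\|_1\big)=\tfrac14(D_{j-1}+S_{j-1}).$$

Multiplying by $\alpha^j$ and summing, we obtain

$$\sum_{j\le T}\alpha^jD_j\le\tfrac13\sum_{j\le T}\alpha^jS_j. \tag{2}$$

Put $\mu=\alpha/\alpha_0-1>0$. Eliminating the $R_j$ yields

$$C(x,T)=\sum_{j\le T}\alpha^j(\mathbf 1\cdot z_j+v_j)-\mu\sum_{j<T}\alpha^jI_j+\alpha^TI_T .$$

Use $I_T\ge w_T$ and compare with the intended path. The shortfalls in $z_j$, $v_j$ and $w_T$ are different terms of the deficits, so their discounted total is at most $\sum_{j\le T}\alpha^jD_j$. By (2),

$$C(x,T)\ge c_T+f_T(y)+\tfrac23\sum_{j\le T}\alpha^jS_j+\mu\sum_{j<T}\alpha^j(1-I_j), \tag{3}$$

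where

$$c_T=\sum_{j\le T}\alpha^j\,\mathbf 1\cdot\hat z_j-\mu\sum_{j<T}\alpha^j$$

does not depend on $y$.

The intended path, with $I_j=1$ for $j<T$ and $I_T=\hat w_T$, has cost exactly $c_T+f_T(y)$. Hence $F(T)$ is the set of minimizers of $f_T$. Moreover, (3) forces $S_1=0$ and $I_1=1$ at an optimum.

For the infinite horizon, let $T\to\infty$ in (3) and use the intended path with every $I_j=1$. ∎

## 5. Existence of Prescribed Limit Sets

By Lemma 4.3, the first $n$ coordinates determine the whole optimal first decision in $U(\theta)$. Nothing is lost by considering only $\pi(x)$.

**Theorem 5.1.** For every schedule $(K_k,Q_k)$ there are $\theta\in[0,1]$ and integers $1<T_1<T_2<\cdots$ such that, for all $\alpha\in(\alpha_0,1)$, the program $U(\theta)$ satisfies

$$F(T)=Q_k\quad\text{for }T_k\le T<T_{k+1},\qquad F=\bigcap_kK_k .$$

For a computable schedule, a rational $\theta$ can be computed from a Turing program for the schedule.

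**Proof.** Take $\theta$ from Lemma 4.2. The functions $f_T$ and $f_\infty$ are non-negative. By Lemma 4.1, their zero sets are the non-empty sets $Q_k$ and $\bigcap_kK_k$, respectively. Now apply Lemma 4.3. ∎

Taking every $K_k$ to be the cube, we see that the sequence $Q_k$ is entirely arbitrary.

**Theorem 5.2 (Characterization).** A pair $(K,\mathcal C)$ equals $(F,\mathcal L)$ for some program if and only if it is admissible. It does so for some rational program if and only if it is effective.

In both cases the program may be taken to be $U(\theta)$, with the same $\theta$ for all $\alpha\in(\alpha_0,1)$. In the second case $\theta$ is rational.

**Proof.** Necessity is Proposition 3.2. Sufficiency follows from Lemma 3.3 and Theorem 5.1, since each $Q_k$ is repeated a finite, positive number of times. ∎

**Corollary 5.3.** Let $K$, $L$ and $M$ be subsets of $[0,1]^n$. They are respectively the optimal first decisions, the algorithmically optimal first decisions, and the limits of convergent algorithms of some program if and only if:

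(i) $K$ is compact and convex, and $L$ is a non-empty compact subset of $K$;

(ii) $M$ is compact and convex, possibly empty, and $L$ contains the segment from each point of $M$ to each point of $L$;

(iii) $M=L$ if $L$ is a singleton.

**Proof.** For a program, $L=\bigcup\mathcal L$ and $M=\bigcap\mathcal L$ by Proposition 3.1. Conditions (i) and (iii) follow. Any point of $L$ lies in a member of $\mathcal L$, which is convex and contains $M$. This gives (ii).

Conversely, suppose that the conditions hold. If $M$ is empty, let $\mathcal C$ consist of the singletons of $L$; there are at least two. Otherwise, let

$$\mathcal C=\{\operatorname{conv}(M\cup\{y\}):y\in L\}.$$

This family is closed and has $M$ as a member. In either case $(K,\mathcal C)$ is admissible, $\bigcup\mathcal C=L$ and $\bigcap\mathcal C=M$. Apply Theorem 5.2. ∎

**Example 5.4.** The optimal first decisions may fill $[0,1]$ while the algorithmically optimal ones form the Cantor set. This confirms the suggestion in [16, §8] that the inclusion can be proper. By contrast, if even one algorithm converges, then $F(\infty)$ is star-shaped about its limit.

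**Remark.** The restrictions in Corollary 5.3 use only compactness and convexity. They therefore hold for non-stationary convex problems under the assumptions of [16], with first decisions in $[0,1]^n$. Requiring linearity and stationarity removes none of the possibilities.

## 6. Solution Horizons and Their Length

In this section, $n=1$ and $\alpha\in(\alpha_0,1)$ is rational. Part (i) below concerns the case covered by the stopping criterion of [16]. Part (ii) concerns the case in which only its existence theorem applies.

**Theorem 6.1.**

(i) Let $N(1)<N(2)<\cdots$ be positive integers. For some $\theta$, the program $U(\theta)$ has a unique optimal first decision, but every $2^{-i}$-solution horizon of every algorithm exceeds $N(i)$. If $N$ is computable, $\theta$ may be taken rational.

(ii) For some rational $\theta$, the sets $F(T)$ are eventually singletons and converge to a non-computable number. Every algorithm converges, but for no algorithm is there a computable function giving a $2^{-i}$-solution horizon for each $i$.

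**Proof.** For (i), put $N(0)=0$ and $p_k=2^{-i}$ for $N(i-1)<k\le N(i)$. Apply Theorem 5.1 with $K_k=[0,p_k]$ and $Q_k=\{p_k\}$. Then $F=\{0\}$, whereas $F(T)=\{2^{-i}\}$ at $T=T_{N(i)}>N(i)$.

For (ii), let $p_k$ be a computable increasing sequence of rationals in $[0,1]$ with non-computable limit [19]. Take $K_k=[p_k,1]$ and $Q_k=\{p_k\}$. Since $F(T)$ is computable from $T$, computable solution horizons would give computable approximations of the limit to any accuracy. ∎

Recall that a property is $\Pi^0_3$ if it has the form $\forall\,\exists\,\forall$ over the integers, followed by a decidable condition. It is *complete* if every $\Pi^0_3$ property is computably reducible to it [15].

**Theorem 6.2.** For rational programs, each of the properties "every algorithm converges" and "some algorithm converges" is $\Pi^0_3$-complete. This remains true for the programs $U(\theta)$, with only the rational number $\theta$ as input.

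**Proof.** Every algorithm converges if and only if

$$\forall i\ \exists T_0\ \forall S,T\ge T_0:\quad \operatorname{diam}\big(F(S)\cup F(T)\big)\le2^{-i}.$$

Some algorithm converges if and only if

$$\forall i\ \exists T_0\ \exists p\in\mathbb Q^n\cap[0,1]^n\ \forall T\ge T_0:\quad\operatorname{dist}(p,F(T))\le2^{-i}.$$

For the second equivalence, note that $y\mapsto\limsup_T\operatorname{dist}(y,F(T))$ is Lipschitz, so it attains its minimum on the cube. Its zero set is $\bigcap\mathcal L$. By Lemma 2.1, both properties are $\Pi^0_3$.

Every $\Pi^0_3$ property of an integer $e$ can be written as

$$\text{for each } i,\text{ only finitely many } t \text{ satisfy } \mathcal R(e,i,t),$$

where $\mathcal R$ is decidable [15]. Enumerate the pairs $(i,t)$. For each pair, append two terms to a sequence $p_k$: first $0$, and then $2^{-i}$ or $0$ according as $\mathcal R(e,i,t)$ holds or fails.

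The sequence converges exactly when the property holds. Apply Theorem 5.1 with $K_k=[0,1]$ and $Q_k=\{p_k\}$. Since $F(T)$ is eventually a singleton, either all algorithms converge or none does. ∎

**Remark.** Uniqueness of the optimal first decision is a $\Pi^0_2$ property. It says that for each $i$, some $K_T$ in Lemma 2.1 has diameter at most $2^{-i}$. Thus the existence of solution horizons cannot be computably reduced to a question of uniqueness.

## 7. Stopping and Revision

Fix a rational $\delta>0$. A *revision procedure* is a computation which receives a rational program and prints finitely many points, the last of which is within $\delta$ of $F$. It need not halt or announce that a point is the last. Each point after the first is a *revision*.

A stopping rule is a procedure with no revisions. Unlike the algorithms of section 3, a procedure may print points outside $F(T)$.

**Theorem 7.1.** There is a revision procedure which succeeds on every rational program and makes at most

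$$2.2\,n\ln\Big(1+\frac1{2\delta}\Big)$$

revisions.

**Proof.** Take $K_T$ from Lemma 2.1, and let $G_T=K_T+[-\delta,\delta]^n$. Print the centroid of $G_1$. For $T=2,3,\ldots$, print the centroid of $G_T$ whenever the last printed point is not in $G_T$. These centroids are rational and computable.

Grünbaum's theorem [7] states that a half-space containing the centroid of a convex body contains at least the fraction $1/e$ of its volume. Hence, between consecutive printings, the volume of $G_T$ is multiplied by at most $1-1/e$.

All these volumes lie between $(2\delta)^n$ and $(1+2\delta)^n$. The stated bound follows because $1/\ln(e/(e-1))<2.2$. The last point belongs to $\bigcap_TG_T=F+[-\delta,\delta]^n$. ∎

This procedure uses only finite horizon problems and a bound on the cost per period, so it does not depend on stationarity. The next result shows that it is optimal up to a constant factor as $\delta\to0$, even when convergence is promised.

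**Theorem 7.2.** Let $\delta<1/6$, and fix a rational $\alpha\in(\alpha_0,1)$. Suppose that a procedure succeeds on each $U(\theta)$ for which $\theta$ is rational and $F(T)$ is eventually a fixed singleton. Then, on some such program, it makes at least

$$N=n\Big\lceil\log_3\frac1{6\delta}\Big\rceil$$

revisions. In particular, no computable stopping rule succeeds on all these programs.

**Proof.** We define a computable schedule in which $K_k$ is a box and $Q_k$ is its center. By Kleene's recursion theorem [15], the Turing program for the schedule may use its own index. It may therefore use the number $\theta$ assigned to it by Theorem 5.1.

Start with the unit cube. At stage $k$, simulate $k$ steps of the procedure on $U(\theta)$. Suppose that the last point printed is within $\delta$ of the current box, and that some side of the box is longer than $6\delta$. Replace that side by an outer third which is farthest from the corresponding coordinate of the point. In all other cases, leave the box unchanged.

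After a replacement, the point is at distance greater than $\delta$ from the box. Each side permits exactly $\lceil\log_3(1/(6\delta))\rceil$ replacements. Thus the schedule is eventually constant, and the procedure must succeed on $U(\theta)$.

Its last point is within $\delta$ of $F$, which is the final box. This is possible only if all $N$ replacements have been made. Each replacement excluded a different printed point, so at least $N+1$ points were printed. ∎

## 8. Application to End Effects

A standard remedy for truncation is to value the terminal state [6]. Given a *salvage function* $\varphi:Y\to\mathbb R$, let $F_\varphi(T)$ consist of the points $\pi(x)$ for which $x$ minimizes

$$C(x,T)+\alpha^T\varphi(x_T).$$

This remains a linear program when $\varphi$ is a maximum of finitely many affine functions. In $U(\theta)$, a suitable $\varphi$ would cancel the effect of the investment. We now show that a different program defeats all such corrections at once.

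**Theorem 8.1.** For each $\alpha\in(0,1)$ there is a program with $n=1$ and $F=[0,1]$ having the following property. For every finite convex piecewise linear $\varphi$,

$$F_\varphi(T)=\{0\}\ \text{ for infinitely many }T,\qquad F_\varphi(T)=\{1\}\ \text{ for infinitely many }T.$$

Apart from $\alpha$, its data are rational except possibly for one cost coefficient and one entry of $b_1$.

**Proof.** As in Lemma 4.2, define a rational matrix $W$ by the cycle of three blocks

$$(1,t,r)\to\big(1,t,r,(3t-1)^+,(3t-2)^+\big)\to\big(1,\,3t-2\tau,\,(r/3-\tau)^+,\,(\tau-r/3)^+\big)\to(1,t',r').$$

Here $\tau$ is the difference of the last two entries of the second block, $t'=3t-2\tau$, and $r'$ is the sum of the last two entries of the third block.

For $t$ in the Cantor set and $r\in[0,1]$, one cycle pops the top bit of $t$. It replaces $r$ by $r/3$ if that bit is $0$, and by $1-r/3$ if it is $1$.

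Choose a binary sequence $\omega$ in which every finite word occurs infinitely often after an even number of ones, and infinitely often after an odd number. Such a sequence is obtained by concatenating words and inserting a $1$ where necessary.

Choose a rational $\eta\in(0,1)$ so small that $z\mapsto\eta(Wz)^+$ maps the unit box into itself and has $\ell_1$ Lipschitz constant at most $1/4$. The decisions are $(y_j,z_j)$ in a unit box. The cost per period is $c_0y_j+\mathbf 1\cdot z_j$, and the constraints are

$$z_1\ge(1,\langle\omega\rangle,y_1,0,\ldots,0),\qquad y_j=0,\quad z_j\ge\eta Wz_{j-1}\quad(j\ge2).$$

This has the form of section 2: include $y_j$ in the row for the third coordinate of $z_j$, and relax the row $y_j\le0$ in period 1. Assumption B holds.

Let $\hat z_j(y)$ be the path with $y_1=y$ on which each $z_j$ is as small as possible. In period $J=3k+1$, its first block is $\eta^{J-1}(1,t_k,r_k(y))$ and the other blocks vanish. Here $t_k=\langle\omega^{(k)}\rangle$, where $\omega^{(k)}$ is $\omega$ with its first $k$ bits removed. The function $r_k$ is affine, with slope

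$$r_k'=(-1)^{\omega_1+\cdots+\omega_k}3^{-k}.$$

Every $\hat z_j(y)$ is affine in $y$. We may therefore choose $c_0$ so that the infinite horizon cost of this path does not depend on $y$.

Put $\rho=\alpha\eta$. Summing over the blocks, the cost of the periods after $J$ has slope $\alpha^J\eta^{J-1}r_k'\,\gamma(\omega^{(k)})$ in $y$, where

$$\gamma(\xi)=\rho+(\rho^2+\rho^3+\rho^4)\sum_{i\ge1}\rho^{3(i-1)}3^{-i}(-1)^{\xi_1+\cdots+\xi_i}.$$

The function $\gamma$ is continuous on binary sequences. It is one-to-one because $\rho^3/3<1/2$.

Now fix $\varphi$. Define $H_0(z)=\varphi(0,z)$ and

$$H_i(z)=\alpha\min\{\mathbf 1\cdot z'+H_{i-1}(z'):\ \eta(Wz)^+\le z'\le\mathbf 1\}.$$

Each $H_i$ is convex and piecewise linear on the box. Let $\lambda_i$ be its $\ell_1$ Lipschitz constant. If $z'$ is feasible for $z$, then $\max(z',\eta(W\tilde z)^+)$ is feasible for $\tilde z$ and is within $\|z-\tilde z\|_1/4$ of $z'$. Hence

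$$\lambda_i\le(1+\lambda_{i-1})/4 .$$

Choose $i_0$ such that $\lambda_i<1$ for all $i\ge i_0$. For these $i$, the function $\mathbf 1\cdot z+H_i(z)$ is strictly increasing in every coordinate. Thus, given $y$, the optimal path equals $\hat z_j(y)$ through period $T-i_0$. For $\varphi=0$ we may take $i_0=0$. Letting $T\to\infty$ in that case shows that $F=[0,1]$.

Near the origin, $H_{i_0}-H_{i_0}(0)$ is a maximum of finitely many linear forms. Therefore, for all large $J=3k+1$,

$$H_{i_0}(\hat z_J(y))=H_{i_0}(0)+\eta^{J-1}\psi(t_k,r_k(y)),$$

where $\psi$ is a fixed maximum of finitely many affine functions on the plane.

Finitely many lines cannot cover the product of the Cantor set with itself. Hence $\psi$ is affine near some point of this product. Let $\beta$ be its slope in $r$ there.

The last bits popped confine $r_k(y)$, for all $y$, to a small interval of the Cantor construction. The next bits to be popped similarly confine $t_k$. Thus there are finite words $\xi^-$ and $\xi^+$ such that $(t_k,r_k(y))$ lies in the region where $\psi$ is affine whenever the first $k$ bits of $\omega$ end with $\xi^-$ and $\omega^{(k)}$ begins with $\xi^+$. Since $\gamma$ is continuous and one-to-one, we may lengthen $\xi^+$ so that $\beta-\gamma$ is non-zero and of constant sign on all sequences beginning with $\xi^+$.

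For such a large $k$, let $T=J+i_0$. The optimal cost with salvage, given $y$, is the constant infinite horizon cost of the path, minus its cost after period $J$, plus $\alpha^JH_{i_0}(\hat z_J(y))$. It is therefore affine in $y$, with slope

$$\alpha^J\eta^{J-1}r_k'\big(\beta-\gamma(\omega^{(k)})\big).$$

By the choice of $\omega$, the word $\xi^-\xi^+$ occurs infinitely often with each sign of $r_k'$. The slope is consequently positive infinitely often and negative infinitely often. The unique minimizer is $0$ in the first case and $1$ in the second. ∎

**Remark.** Theorem 8.1 does not cover hard terminal constraints, or salvage functions which change with $T$. Some restriction on $\varphi$ is necessary, since the exact infinite horizon value function gives $F_\varphi(T)=F$ for every $T$.

## REFERENCES

[1] Balaji, N., Kiefer, S., Novotný, P., Pérez, G.A. and Shirmohammadi, M. (2019). On the Complexity of Value Iteration, Proc. ICALP 2019.

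[2] Bean, J.C. and Smith, R.L. (1984). Conditions for the Existence of Planning Horizons, Math. of Oper. Res. **9**, 391-401.

[3] Bes, C. and Sethi, S. (1988). Concepts of Forecast and Decision Horizons: Applications to Dynamic Stochastic Optimization Problems, Math. of Oper. Res. **13**, 295-310.

[4] Boldrin, M. and Montrucchio, L. (1986). On the Indeterminacy of Capital Accumulation Paths, J. Econ. Theory **40**, 26-39.

[5] Grinold, R.C. (1971). Infinite Horizon Programs, Management Sci. **18**, 157-170.

[6] Grinold, R.C. (1983). Model Building Techniques for the Correction of End Effects in Multistage Convex Programs, Oper. Res. **31**, 407-431.

[7] Grünbaum, B. (1960). Partitions of Mass-Distributions and of Convex Bodies by Hyperplanes, Pacific J. Math. **10**, 1257-1261.

[8] Hopp, W.J., Bean, J.C. and Smith, R.L. (1987). A New Optimality Criterion for Nonhomogeneous Markov Decision Processes, Oper. Res. **35**, 875-883.

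[9] Hopcroft, J.E. and Ullman, J.D. (1979). Introduction to Automata Theory, Languages, and Computation. Addison-Wesley, Reading.

[10] Newman, D.J. (1965). Location of the Maximum on Unimodal Surfaces, J. ACM **12**, 395-398.

[11] Nishimura, K. and Yano, M. (1996). Chaotic Solutions in Dynamic Linear Programming, Chaos, Solitons and Fractals **7**, 1941-1953.

[12] Orlin, J.B. (1985). The Complexity of Dynamic/Periodic Languages and Optimization Problems, Sloan Working Paper 1679-85, MIT.

[13] Ryan, S.M. and Bean, J.C. (1989). Degeneracy in Infinite Horizon Optimization, Math. Progr. **43**, 305-316.

[14] Ryan, S.M., Bean, J.C. and Smith, R.L. (1992). A Tie-Breaking Rule for Discrete Infinite Horizon Optimization, Oper. Res. **40**, S117-S126.

[15] Rogers, H. (1967). Theory of Recursive Functions and Effective Computability. McGraw-Hill, New York.

[16] Schochetman, I.E. and Smith, R.L. (1986). Infinite Horizon Optimization, Technical Report 87-3, Department of Industrial and Operations Engineering, University of Michigan.

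[17] Schochetman, I.E. and Smith, R.L. (1991). Convergence of Selections with Applications in Optimization, J. Math. Anal. Appl. **155**, 278-292.

[18] Siegelmann, H.T. and Sontag, E.D. (1994, 1995). Analog Computation via Neural Networks, Theoret. Comput. Sci. **131**, 331-360; On the Computational Power of Neural Nets, J. Comput. System Sci. **50**, 132-150.

[19] Specker, E. (1949). Nicht konstruktiv beweisbare Sätze der Analysis, J. Symbolic Logic **14**, 145-158.

[20] On the Termination of Linear Constraint Loops (2026). Preprint, arXiv:2612.20477.
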